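# An Optimal Transport Method for Entropy-Loss Estimation and Cardinality-Penalized Covariance Selection

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how accurately the inverse covariance matrix of a centered $n$-variate Gaussian distribution can be estimated in entropy loss from $N$ observations, when its sparsity pattern is unknown and it may be ill-conditioned. We propose a transport method that converts any estimate of the density into an estimate of the inverse covariance matrix. The method uses one observation per iteration and converges linearly with ratio $1/2$. As a result, in every centered Gaussian model, $O(\log(n/\epsilon))$ extra observations bring the minimax risk for the matrix within a factor $1+\epsilon$ and an additive $\epsilon$ of that for the density.

For covariance selection, we obtain cardinality-penalized oracle inequalities with leading constant $1+O(1/N)$. Under eigenvalue bounds of ratio $\kappa$, the penalty per nonzero entry is $O(\log(nN\kappa)/N)$, provided $N\ge C\log n$. Without eigenvalue bounds, it is $O(\log(nN)/N)$ for matrices with at most $s$ nonzero entries, provided $N\ge C\sqrt s\log n$. For $s\ge 2n$, $\kappa\ge3$ and $C(s/n)^2\log n\le N\le n$, the minimax risk has order $(s/N)\log(n\kappa)$ if $N\le\sqrt s/5$, and order $(s/N)\log n$ if $N\ge C\sqrt s\log n$. The estimates are generally dense, and we give no polynomial-time implementation.

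**Key words.** Aggregation, covariance selection, entropy loss, linear rate convergence, minimax risk, optimal transport, oracle inequality, sample complexity

## 1 Introduction

In a Gaussian graphical model, conditional independence between two variables appears as a zero in the inverse covariance matrix. Covariance selection, which goes back to Dempster [12], uses such zeros to estimate the matrix from few observations. Let $z_1,\dots,z_N$ be drawn independently from $\mathcal N(0,\Sigma)$, with $\Sigma\succ0$ unknown, and let $S$ be their sample covariance matrix. d'Aspremont, Banerjee, and El Ghaoui [10] posed the task as

$$
\begin{array}{ll}\max\limits_{X\in\mathcal S^n} & \log\det X-\langle S,X\rangle-\rho\,\mathbf{Card}(X)\\ \text{s.t.} & \alpha I\preceq X\preceq\beta I,\end{array}\tag{1}
$$

where $\mathbf{Card}(X)$ counts the nonzero entries of $X$. Yun, Tseng, and Toh [25] developed a block coordinate gradient descent method for the $\ell_1$ relaxation of (1) with $\alpha=0$ and $\beta=\infty$. They judged its output by, among other criteria, the entropy loss

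$$
L(\Sigma,X):=\langle\Sigma,X\rangle-\log\det(\Sigma X)-n,\tag{2}
$$

divided by $n$, and cautioned that accurate recovery of $\Sigma^{-1}$ cannot be expected in general. With $\Sigma$ in place of $S$, problem (1) becomes

$$
\min\{L(\Sigma,X)+\rho\,\mathbf{Card}(X)\mid \alpha I\preceq X\preceq\beta I\}.\tag{3}
$$

This raises two questions. For how small a $\rho$ can an estimator achieve a loss as small as the optimal value of (3)? And how much do the eigenvalue bounds matter?

Rothman, Bickel, Levina, and Zhu [20] proved that $\ell_1$ penalization has squared Frobenius error of order $s\log n/N$ when $\mathbf{Card}(\Sigma^{-1})\le s$, the eigenvalues lie between fixed constants, and $s\log n/N$ is small. Zhou, Rütimann, Xu, and Bühlmann [26] treated refitted estimators, and van de Geer and Bühlmann [23] treated the cardinality penalty for directed models, again under eigenvalue conditions. Misra, Vuffray, and Lokhov [19] and Kelner, Koehler, Meka, and Moitra [16] removed the condition number from the different problem of recovering the graph. Devroye, Mehrabian, and Reddad [13] obtained total variation rates without eigenvalue conditions, which are informative once $N$ exceeds the number of parameters. For the mere existence of the maximum likelihood estimate with a given pattern, see [5] and references therein.

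More is known if the estimate may be an arbitrary probability density. The progressive mixture rule of Barron [2], Catoni [8], and Yang and Barron [24] competes in Kullback–Leibler divergence with any $M$ densities at an additive cost of $(\log M)/N$, with no further assumptions. Its output, however, is a mixture of Gaussians rather than a matrix, and non-Gaussian estimates can be strictly better than Gaussian ones [1]. Choosing one of the $M$ candidates by likelihood can cost $M^{c/N}$ in entropy loss; see Remark 1. The difference is large when $\log M\gg N$, which is the usual situation in high-dimensional covariance selection, where $\log M\ge n\gg N$.

In this paper, we show that a density estimate can be turned into a matrix estimate at almost no cost. Given a density $q$ and a matrix $X$, we take the optimal transport map from $q$ to $\mathcal N(0,X)$ and evaluate its Jacobian at one new observation. The expected loss of this Jacobian is at most the average of the losses of $q$ and $X$; see Lemma 2.2. Iterating gives linear convergence without any assumption on $q$ or $\Sigma$; see Theorem 3.1. Hence matrix estimation and density estimation are equivalent in every centered Gaussian model, up to logarithmically many observations; see Theorem 4.1.

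We then answer the two questions above. The value of (3) is attained, up to a factor $1+6/N$, with $\rho=O(\log(nN\beta/\alpha)/N)$ whenever $N\ge C\log n$; see Theorem 5.1. The eigenvalue bounds can be dropped for competitors with at most $s$ nonzero entries whenever $N\ge C\sqrt s\log n$; see Theorem 5.2. Both results are minimax optimal in the ranges given in the abstract; see Theorem 6.1. These guarantees are for the estimators constructed here, not for the solution of (1).

The proof of Lemma 2.2 combines the Monge–Ampère equation with an integration by parts. This device is familiar from the transport proofs of Barthe [4], Cordero-Erausquin [9], and Serre [21], and Fathi [15] related Hessians of transport potentials to Stein's identity. We are not aware of an earlier use of it to construct an estimator.

Section 2 describes the transport method, and Section 3 proves its convergence. Section 4 derives sample complexity bounds for general Gaussian models. Section 5 specializes them to covariance selection, and Section 6 gives the lower bounds. Section 7 lists open questions.

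In our notation, $n\ge2$, $\mathcal S^n$ is the space of real symmetric $n\times n$ matrices, and $\langle X,Y\rangle=\mathrm{tr}(XY^T)$. The Frobenius and spectral norms are $\|\cdot\|$ and $\|\cdot\|_2$. We write $p_X$ for the density of $\mathcal N(0,X^{-1})$, and $p=p_{\Sigma^{-1}}$. For a probability density $q$, we set

$$
L(\Sigma,q):=2\int p\log(p/q),
$$

so that $L(\Sigma,p_X)=L(\Sigma,X)$. A *pattern* is a symmetric set $J$ of index pairs that contains the diagonal, and $\mathcal S_J$ is the space of symmetric matrices vanishing outside $J$. The letters $C$ and $c$ denote positive absolute constants that may change from line to line, and $\log_+t=\max\{\log t,0\}$.

## 2 Transport Method

In this section, we define the transport step, prove its descent property, and state the method. We use the following known facts, due to Brenier [6] and McCann [17], [18, Section 4]. For the last assertion, see [14, Chapter 6]. No moment condition is needed.

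**Lemma 2.1** *Let $q$ and $g$ be probability densities on $\Re^n$ that are positive almost everywhere. There is a convex function $\phi:\Re^n\to\Re$, with almost everywhere unique gradient, such that $\nabla\phi$ pushes $q$ forward to $g$. For almost every $x$, the Alexandrov Hessian $\nabla^2\phi(x)$ exists, is positive definite, and satisfies*

$$
q(x)=g(\nabla\phi(x))\det\nabla^2\phi(x).\tag{4}
$$

*The distributional Hessian of $\phi$ is the sum of $\nabla^2\phi(x)\,dx$ and a positive semidefinite matrix-valued measure.*

Given $X\succ0$, let $g$ be the density of $\mathcal N(0,X)$ and define

$$
T(q,X;z):=\nabla^2\phi(z).
$$

Thus the estimate $X$ of the inverse covariance serves as the covariance of the target. On the exceptional null set of Lemma 2.1, we put $T(q,X;z)=X$. We do the same if $q$ vanishes on a set of positive measure, in which case $L(\Sigma,q)=\infty$ for every $\Sigma$.

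If $q=p_Y$, then $T(q,X;z)$ is the matrix geometric mean of $X$ and $Y$. The next lemma extends the convexity of (2) along geometric means to the case where one endpoint is an arbitrary density.

**Lemma 2.2** *For any $\Sigma\succ0$, $X\succ0$ and probability density $q$, if $z\sim\mathcal N(0,\Sigma)$, then*

$$
\mathbb E\,L(\Sigma,T(q,X;z))\le\tfrac12L(\Sigma,X)+\tfrac12L(\Sigma,q).\tag{5}
$$

**Proof.** We may assume $L(\Sigma,q)<\infty$. Then $q>0$ almost everywhere, $\log q(z)$ is integrable, and

$$
-\mathbb E\log q(z)=\tfrac12L(\Sigma,q)+\tfrac12\log\det\Sigma+\tfrac n2\log(2\pi)+\tfrac n2.\tag{6}
$$

Let $y=\nabla\phi(z)$. By the variational inequality for relative entropy, for small $\theta>0$,

$$
\theta\,\mathbb E\|y\|^2\le\tfrac12L(\Sigma,q)+\log\int e^{\theta\|\nabla\phi\|^2}q=\tfrac12L(\Sigma,q)+\log\int e^{\theta\|u\|^2}g(u)\,du<\infty .
$$

Let $\chi$ be smooth and compactly supported, with $0\le\chi\le1$. The last assertion of Lemma 2.1 and the identity $\Sigma\nabla p(x)=-xp(x)$ give

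$$
\int\chi p\,\langle\Sigma,\nabla^2\phi\rangle\le-\int\nabla(\chi p)^T\Sigma\nabla\phi=\int\chi p\,x^T\nabla\phi-\int p\,\nabla\chi^T\Sigma\nabla\phi .
$$

Let $\chi\to1$ pointwise with $\nabla\chi\to0$ uniformly. Fatou's lemma on the left and $\mathbb E\|y\|^2<\infty$ on the right yield

$$
\mathbb E\langle\Sigma,\nabla^2\phi(z)\rangle\le\mathbb E\,z^Ty.\tag{7}
$$

By (4),

$$
-\log\det\nabla^2\phi(z)=-\log q(z)-\tfrac12y^TX^{-1}y-\tfrac12\log\det X-\tfrac n2\log(2\pi).\tag{8}
$$

Substituting (6), (7) and (8) into (2), we obtain

$$
\mathbb E\,L(\Sigma,\nabla^2\phi(z))\le\mathbb E\left[z^Ty-\tfrac12y^TX^{-1}y\right]-\tfrac12\log\det(\Sigma X)-\tfrac n2+\tfrac12L(\Sigma,q).
$$

The expression in brackets is at most $\frac12z^TXz$, whose expectation is $\frac12\langle\Sigma,X\rangle$. This proves (5). ■

The method repeats this step with $q$ held fixed.

> **Transport method:**
>
> Given a density $q$, choose $X^0$ by the starting rule below. For $k=0,1,2,\dots$:
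>
> **Step 1.** Take a new observation $z^k$.
>
> **Step 2.** Set $X^{k+1}=T(q,X^k;z^k)$.

No fixed $X^0$ has bounded loss over all $\Sigma$, so the starting point must also be extracted from $q$. Let $a(q,q')=\int\sqrt{qq'}$ denote the Hellinger affinity.

> **Starting rule** (four observations $z_1,\dots,z_4$):
>
> **Step 1.** For each integer $r\ge1$, consider the rational matrices $X\succ0$ with $a(p_X,q)\ge e^{-r}$. Choose among them a maximal set $\mathcal F_r$ whose densities have pairwise affinities at most $e^{-2r}/2$.
>
> **Step 2.** List the matrices $e^{-13r}X$, for $r\ge1$ and $X\in\mathcal F_r$, as $Y_1,Y_2,\dots$, each with weight $\pi_j=e^{-3r}/2$. Let $Y$ be the first $Y_j$ that maximizes $\pi_j\sqrt{p_{Y_j}(z_1)}$.
>
> **Step 3.** Set $X^0=Y/\sum_{i=2}^4z_i^TYz_i$.

All our constructions can be made jointly measurable. Maximal sets and nets are chosen greedily from fixed countable sets. The coupling in Lemma 2.1 is the only cyclically monotone coupling of its marginals [17], so it depends weakly continuously on them.

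## 3 Global Convergence and Linear Rate

In this section, we show that the loss of the iterates approaches that of $q$ at a rate independent of $\Sigma$. The following lemma bounds the loss of the starting point. Its second part is the minimum complexity argument of Barron and Cover [3].

**Lemma 3.1** *For any $\Sigma\succ0$ and probability density $q$, the starting rule is well defined almost surely, and*

$$
\mathbb E\,L(\Sigma,X^0)\le100n^2\,(1+L(\Sigma,q)).
$$

**Proof.** Let $t(X)$ be the largest absolute value of the logarithms $t_1,\dots,t_n$ of the eigenvalues of $\Sigma X$. Since $a(p,p_X)=\prod_i\cosh(t_i/2)^{-1/2}$,

$$
t(X)\le4\log\frac1{a(p,p_X)}+2\log2.\tag{9}
$$

For distinct $X_1,\dots,X_M\in\mathcal F_r$, the Cauchy–Schwarz inequality gives

$$
M^2e^{-2r}\le\int\Big(\sum_i\sqrt{p_{X_i}}\Big)^2\le M+\tfrac12M^2e^{-2r}.
$$

Hence $|\mathcal F_r|\le2e^{2r}$ and $\sum_j\pi_j\le1$. The list is nonempty because $a(p_I,q)>0$. The random variable

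$$
W=\sum_j\frac{\pi_j\sqrt{p_{Y_j}(z_1)/p(z_1)}}{a(p,p_{Y_j})}
$$

has mean at most 1. In particular it is almost surely finite, so the maximum in Step 2 is attained.

Assume $L(\Sigma,q)<\infty$, and fix $r=\lfloor L(\Sigma,q)/4\rfloor+1$. By Jensen's inequality, $a(p,q)\ge e^{-L(\Sigma,q)/4}>e^{-r}$. All rational matrices near $\Sigma^{-1}$ are therefore eligible for $\mathcal F_r$. As $\mathcal F_r$ is maximal and finite, some $X\in\mathcal F_r$ has $a(p,p_X)\ge e^{-2r}/2$. Then $t(X)\le13r$ by (9). For the listed matrix $Y_*=e^{-13r}X$, the eigenvalues of $\Sigma Y_*$ lie in $[e^{-26r},1]$, so $L(\Sigma,Y_*)\le26nr$.

Let $\pi_*$ be the weight of $Y_*$. By the choice of $Y$,

$$
\log\frac1{a(p,p_Y)}\le\log W+\log\frac1{\pi_*}+\frac12\log\frac{p(z_1)}{p_{Y_*}(z_1)}.
$$

The right-hand side has expectation at most $3r+\log2+6.5nr\le11nr$. Thus (9) gives $\mathbb E\,t(Y)\le46nr$.

Finally, condition on $Y$ and let $\xi=\sum_{i=2}^4z_i^TYz_i$. Then $\xi$ is at least $\lambda_{\max}(\Sigma Y)$ times a $\chi_3^2$ variable, whose reciprocal has mean 1. Hence $\langle\Sigma,X^0\rangle$ has conditional mean at most $n$. Also, $\mathbb E[\log\xi\mid Y]\le\log(3n)+t(Y)$ by Jensen's inequality. It follows that

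$$
\mathbb E\,L(\Sigma,X^0)\le n\log(3n)+2n\,\mathbb E\,t(Y)\le94n^2r .\qquad■
$$

The next theorem is our main convergence result.

**Theorem 3.1** *For any $\Sigma\succ0$, probability density $q$ and $k\ge0$, the iterate $X^k$, computed from $q$ and $k+4$ independent observations from $\mathcal N(0,\Sigma)$, satisfies*

$$
\mathbb E\,L(\Sigma,X^k)\le L(\Sigma,q)+100n^2\,2^{-k}\,(1+L(\Sigma,q)).\tag{10}
$$

**Proof.** Since $z^k$ is independent of $X^k$, Lemma 2.2 gives

$$
\mathbb E\,L(\Sigma,X^{k+1})\le\tfrac12\mathbb E\,L(\Sigma,X^k)+\tfrac12L(\Sigma,q).
$$

Therefore $\mathbb E\,L(\Sigma,X^k)\le L(\Sigma,q)+2^{-k}\,\mathbb E\,L(\Sigma,X^0)$. Now apply Lemma 3.1. ■

## 4 Sample Complexity

In this section, we apply Theorem 3.1 to densities estimated from other observations. For a set $\mathcal M$ of positive definite covariance matrices, let

$$
R_N(\mathcal M)=\inf_{\hat X}\sup_{\Sigma\in\mathcal M}\mathbb E\,L(\Sigma,\hat X),\qquad D_N(\mathcal M)=\inf_{\hat q}\sup_{\Sigma\in\mathcal M}\mathbb E\,L(\Sigma,\hat q).
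$$

Here $\hat X$ and $\hat q$ range over estimators based on $N$ observations whose values are, respectively, positive definite matrices and arbitrary densities.

**Theorem 4.1** *For every $\mathcal M$ and all $N,k\ge0$,*

$$
D_{N+k+4}(\mathcal M)\le R_{N+k+4}(\mathcal M)\le D_N(\mathcal M)+100n^2\,2^{-k}\,(1+D_N(\mathcal M)).
$$

**Proof.** The first inequality follows by taking $\hat q=p_{\hat X}$. For the second, compute $\hat q$ from $N$ observations, apply (10) conditionally on them, and take expectations. ■

The next theorem shows that any list of matrices can be aggregated at a logarithmic cost. Neither the list nor $\Sigma$ is restricted.

**Theorem 4.2** *Let $X_1,X_2,\dots$ be a finite or countable list of positive definite matrices, with weights $\pi_j>0$ satisfying $\sum_j\pi_j\le1$. Let $N\ge8$ and $\epsilon_N=1600n^22^{-N/2}$. There is an estimator $\hat X$, based on $N$ observations, such that for every $\Sigma\succ0$,*

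$$
\mathbb E\,L(\Sigma,\hat X)\le(1+\epsilon_N)\inf_j\Big\{L(\Sigma,X_j)+\frac4N\log\frac1{\pi_j}\Big\}+\epsilon_N.\tag{11}
$$

**Proof.** We may normalize the weights to sum to 1. Let $h=\lfloor N/2\rfloor$. Following [2, 8, 24], set

$$
q_i(x)=\frac{\sum_j\pi_j\,p_{X_j}(z_1)\cdots p_{X_j}(z_i)\,p_{X_j}(x)}{\sum_j\pi_j\,p_{X_j}(z_1)\cdots p_{X_j}(z_i)},\qquad\hat q=\frac1{h+1}\sum_{i=0}^hq_i .
$$

The product $\prod_{i=0}^hq_i(z_{i+1})$ telescopes, and it is at least $\pi_j\prod_{i=1}^{h+1}p_{X_j}(z_i)$ for each $j$. Together with the convexity of $L(\Sigma,\cdot)$ on densities, this gives

$$
\mathbb E\,L(\Sigma,\hat q)\le\frac1{h+1}\sum_{i=0}^h\mathbb E\,L(\Sigma,q_i)\le L(\Sigma,X_j)+\frac2{h+1}\log\frac1{\pi_j}.
$$

Run the transport method on $\hat q$ with the other $N-h$ observations, and apply (10) with $k=N-h-4\ge N/2-4$. ■

Note that $\epsilon_N\le1/N$ whenever $N\ge C\log n$.

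**Remark 1** Selection by likelihood does not satisfy (11). Take $n=N+1$, $\Sigma=I$ and $\lambda\ge C$. Let the list consist, with equal weights, of $I$ and the matrices $I+\lambda uu^T$, where $u$ ranges over a $\lambda^{-1/2}$-net of the unit sphere of size at most $(3\sqrt\lambda)^n$. The bound (11) is then $O(\log\lambda)$. Some $u$ is within $\lambda^{-1/2}$ of a unit null vector of $S$. For this $u$, the criterion $\langle S,X\rangle-\log\det X$ exceeds its value at $I$ by at most $\|S\|_2-\log(1+\lambda)$. This quantity is negative with probability at least $1/2$, and the selected matrix then has loss $\lambda-\log(1+\lambda)$.

**Remark 2** Theorem 4.2 also gives a guarantee for an explicit estimator. Suppose $\Sigma^{-1}$ is drawn from a finite list with probabilities $\pi_j$. The Bayes rule for (2) is the inverse of the posterior mean of $\Sigma$. Its average loss is no larger than that of $\hat X$, hence at most $(1+\epsilon_N)\frac4N\sum_j\pi_j\log(1/\pi_j)+\epsilon_N$.

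## 5 Cardinality-Penalized Log-likelihood Problem: Covariance Selection

In this section, we construct lists for which (11) becomes a bound by the optimal value of (3). There are at most $n^{2s}$ patterns of size $s$, so the pattern weights $(2n^2)^{-|J|}$ sum to at most 1. We also use that a subset of a ball of radius $b$, in a normed space of dimension at most $s$, has a $\delta$-net of at most $(3b/\delta)^s$ of its own points when $\delta\le b$. Finally, (2) gives

$$
L(\Sigma,X')\le L(\Sigma,X)+\langle\Sigma,X'-X\rangle\quad\text{whenever }X'\succeq X.\tag{12}
$$

### 5.1 The problem with eigenvalue bounds

In the following theorem, $\Sigma^{-1}$ need not be sparse and need not satisfy the eigenvalue bounds.

**Theorem 5.1** *Let $0<\alpha\le\beta<\infty$, $N\ge C\log n$, and $\rho=C\log(nN\beta/\alpha)/N$. There is an estimator $\hat X$, based on $N$ observations, such that for every $\Sigma\succ0$,*

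$$
\mathbb E\,L(\Sigma,\hat X)\le\Big(1+\frac6N\Big)\min_{\alpha I\preceq X\preceq\beta I}\{L(\Sigma,X)+\rho\,\mathbf{Card}(X)\}.
$$

**Proof.** For each pattern $J$, take an $(\alpha/N)$-net of $\{X\in\mathcal S_J\mid\alpha I\preceq X\preceq\beta I\}$ in the spectral norm, with at most $(3N\beta/\alpha)^{|J|}$ points. Add $(\alpha/N)I$ to each point and give it the weight $(6n^2N\beta/\alpha)^{-|J|}$.

If $X$ is feasible and has support $J$, some listed $X'$ with this weight satisfies $X\preceq X'\preceq(1+2/N)X$. The scalar inequality $t\le2(t-1-\log t)+2$ gives $\langle\Sigma,X\rangle\le2L(\Sigma,X)+2n$. Hence, by (12),

$$
L(\Sigma,X')\le(1+4/N)L(\Sigma,X)+4n/N .
$$

Since $n\le|J|=\mathbf{Card}(X)$ and $\epsilon_N\le1/N$, the claim follows from (11). ■

### 5.2 The problem with $\alpha=0$ and $\beta=\infty$

We now replace the identity in the eigenvalue bounds by a preliminary estimate, one for each pattern. This estimate needs to be accurate only within a factor polynomial in $n$. The next lemma supplies that accuracy.

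**Lemma 5.1** *There is an absolute constant $C_0$ with the following property. Let $n\le s\le n^2$ and $N_0=\lceil C_0\sqrt s\log n\rceil$. Let $\mathcal V\subseteq\mathcal S^n$ be a subspace of dimension $m$, where $1\le m\le s$, and let $Z$ be an $n\times N_0$ standard Gaussian matrix. Then*

$$
\gamma:=\min\{\|KZ\|\mid K\in\mathcal V,\ \|K\|=1\}
$$

*satisfies $\mathbb E\log_+(1/\gamma)\le C\log n$.*

**Proof.** We first split off a small number of directions. Let $\lambda=(5000n)^{-2}$. For an orthogonal projector $Q$, define an inner product on $\mathcal V$ by

$$
[K,K']_Q=\lambda\langle K,K'\rangle+\langle QKQ,QK'Q\rangle .
$$

Let $\Phi(Q)$ be the log-determinant of its Gram matrix in a Frobenius-orthonormal basis, so that $m\log\lambda\le\Phi(Q)\le m\log(1+\lambda)$. Choose $Q$ to minimize $\Phi(Q)+\sqrt s\,\mathrm{rank}(I-Q)$. Comparison with $Q=I$ gives, for large $C_0$,

$$
r:=\mathrm{rank}(I-Q)\le\sqrt s\log(1+1/\lambda)\le N_0/2 .
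$$

Let $E_1,\dots,E_m$ be orthonormal for $[\cdot,\cdot]_Q$, and put $F_a=QE_aQ$. If $v$ is a unit vector in the range of $Q$ and $Q'=Q-vv^T$, then

$$
\|QKQ\|^2-\|Q'KQ'\|^2=2\|QKv\|^2-(v^TKv)^2\ge\|QKv\|^2 .
$$

The Gram matrix $G$ of $[\cdot,\cdot]_{Q'}$ in the basis $\{E_a\}$ thus satisfies

$$
\Phi(Q')-\Phi(Q)=\log\det G\le\mathrm{tr}\,G-m\le-\sum_a\|F_av\|^2 .
$$

By the minimality of $Q$, we conclude that

$$
\sum_aF_a^2\preceq\sqrt s\,I.\tag{13}
$$

We next bound $\gamma$ from below with high probability. For a standard Gaussian vector $g$, let $A=(g^TF_aF_bg)_{ab}\succeq0$. Its mean $\Gamma=(\langle F_a,F_b\rangle)_{ab}$ satisfies $\Gamma\preceq I$. For a unit vector $x\in\Re^m$ and $F=\sum_ax_aF_a$, we have $\|F\|\le1$, and (13) gives

$$
x^T\mathbb E[A^2]x=\sum_b\mathbb E(g^TF_bFg)^2\le\|\Gamma x\|^2+2\sum_b\|F_bF\|^2\le3\sqrt s .
$$

The matrix Bernstein inequality [22, Theorem 1.4] states that independent centered symmetric $m\times m$ matrices $Y_i\preceq I$ satisfy

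$$
\Pr\Big\{\lambda_{\max}\Big(\sum_iY_i\Big)\ge t\Big\}\le m\exp\Big(-\frac{t^2/2}{\|\sum_i\mathbb EY_i^2\|_2+t/3}\Big).
$$

Apply it to $N'=N_0-r$ copies of $\Gamma-A$, with $t=N'/2$. Except with probability $m\exp(-N'/(26\sqrt s))$,

$$
\sum_{i=1}^{N'}\|QKQg_i\|^2\ge\frac{N'}2\left(\|QKQ\|^2-\lambda\|K\|^2\right)\quad\forall K\in\mathcal V.\tag{14}
$$

Use orthonormal coordinates in which $Q$ projects onto the last $n-r$ entries, and write

$$
K=\begin{pmatrix}K_{11}&K_{12}\\K_{21}&K_{22}\end{pmatrix},\qquad Z=\begin{pmatrix}Z_1\\Z_2\end{pmatrix},
$$

omitting any empty blocks. Let the columns of $U$ be an orthonormal basis of the null space of $Z_1$, chosen as a function of $Z_1$. Then $Z_2U$ is standard Gaussian with $N'\ge2$ columns, and $K_{22}Z_2U$ is the lower block of $KZU$. For the matrix $K$ attaining $\gamma$, (14) therefore yields

$$
\|K_{22}\|\le u:=\gamma+\sqrt\lambda .
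$$

The extreme singular values of a standard Gaussian $a\times b$ matrix, $a\le b$, lie between $\sqrt b-\sqrt a-t$ and $\sqrt b+\sqrt a+t$, each bound failing with probability at most $e^{-t^2/2}$ [11, Theorem II.13]. Thus, except with probability $2e^{-N_0/128}$,

$$
\sigma_{\min}(Z_1)\ge\sqrt{N_0}/8\ge1,\qquad\|Z\|_2\le3\sqrt{nN_0}.
$$

With $\theta=24\sqrt n$, the two block rows of $KZ$ now give

$$
\|K_{21}\|\le\gamma+\theta\|K_{22}\|\le2\theta u,\qquad\|K_{11}\|\le\gamma+\theta\|K_{12}\|\le3\theta^2u .
$$

Hence $1=\|K\|\le4\theta^2u=2304nu$, which implies $\gamma\ge\sqrt\lambda$. For large $C_0$, we have shown that

$$
\Pr\{\gamma<\sqrt\lambda\}\le s^{-2}.\tag{15}
$$

It remains to control the exceptional event. Let $f(Z)$ be the determinant of the quadratic form $K\mapsto\|KZ\|^2$ in a Frobenius-orthonormal basis of $\mathcal V$. It is a polynomial of degree at most $2m$, and

$$
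\gamma^{2m}\le f(Z)\le\gamma^2\|Z\|_2^{2(m-1)}.
$$

By (15), $\mathbb Ef\ge\lambda^m/2$. The Carbery–Wright inequality [7, Theorem 8] states that a Gaussian polynomial of degree at most $d$ satisfies $\Pr\{|f|\le t\}\le Cd\,(t/\mathbb E|f|)^{1/d}$. Hence $\Pr\{f^{1/(2m)}\le t\}\le Cmnt$ for all $t>0$. Consequently,

$$
\log_+(1/\gamma)\le m\log_+f^{-1/(2m)}+m\log_+\|Z\|_2
$$

has root mean square at most $Cs\log n$. By (15) and the Cauchy–Schwarz inequality, the event $\{\gamma<\sqrt\lambda\}$ contributes at most $C\log n$ to $\mathbb E\log_+(1/\gamma)$. Its complement contributes at most $\log(5000n)$. ■

The next theorem removes the eigenvalue bounds from Theorem 5.1. Its proof applies Lemma 5.1 only to the pattern of the competitor, so no union bound over patterns is needed.

**Theorem 5.2** *Let $n\le s\le n^2$, $N\ge C\sqrt s\log n$, and $\rho=C\log(nN)/N$. There is an estimator $\hat X$, based on $N$ observations, such that for every $\Sigma\succ0$,*

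$$
\mathbb E\,L(\Sigma,\hat X)\le\Big(1+\frac1N\Big)\inf_{X\succ0,\ \mathbf{Card}(X)\le s}\{L(\Sigma,X)+\rho\,\mathbf{Card}(X)\}.
$$

**Proof.** Let $N_0\le N/2$ be as in Lemma 5.1. Write the first $N_0$ observations as the columns of $\Sigma^{1/2}Z$, and let $S_0$ be their sample covariance matrix. For a pattern $J$ with $|J|\le s$, let $\gamma_J$ be the quantity in Lemma 5.1 for $\mathcal V=\Sigma^{1/2}\mathcal S_J\Sigma^{1/2}$. It is almost surely positive. A positive semidefinite $K\in\mathcal V$ satisfies

$$
\gamma_J^2\|K\|^2\le\|KZ\|^2\le\|K\|\,\mathrm{tr}(Z^TKZ).
$$

Since $\mathrm{tr}\,K\le\sqrt n\|K\|$, this gives

$$
\langle\Sigma,X\rangle\le\sqrt n\,N_0\,\gamma_J^{-2}\,\langle S_0,X\rangle\quad\forall X\in\mathcal S_J,\ X\succeq0.\tag{16}
$$

In particular, $\log\det X-\langle S_0,X\rangle$ has a maximizer $B_J\succ0$ over $\mathcal S_J$. Its optimality condition is

$$
\langle B_J^{-1},X\rangle=\langle S_0,X\rangle\quad\forall X\in\mathcal S_J.\tag{17}
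$$

For each such $J$ and each integer $j\ge1$, take an $e^{-j}$-net of $\{X\in\mathcal S_J\mid0\preceq X\preceq e^jB_J\}$ in the norm $\|B_J^{-1/2}XB_J^{-1/2}\|_2$, with at most $(3e^{2j})^{|J|}$ points. Add $e^{-j}B_J$ to each point and give it the weight $2^{-j}(6n^2e^{2j})^{-|J|}$. Let $\hat X$ be the estimator of Theorem 4.2 for this list, computed from the remaining observations.

Fix $J$, and let $X_J$ minimize $L(\Sigma,\cdot)$ over the positive definite matrices in $\mathcal S_J$. Optimality under scaling gives $\langle\Sigma,X_J\rangle=n$. By (16) and (17),

$$
X_J\preceq\langle S_0,X_J\rangle B_J,\qquad\langle\Sigma,B_J\rangle\le n^{3/2}N_0\gamma_J^{-2}.
$$

Let $j$ be the least positive integer with $e^j\ge\max\{\langle S_0,X_J\rangle,\,2N\langle\Sigma,B_J\rangle\}$. Since $\mathbb E\langle S_0,X_J\rangle=n$, Lemma 5.1 gives $\mathbb Ej\le C\log(nN)$.

The list contains a matrix $X'$ with $X_J\preceq X'\preceq X_J+2e^{-j}B_J$, whose weight $\pi$ satisfies $\log(1/\pi)\le C|J|(j+\log n)$. By (12), $L(\Sigma,X')\le L(\Sigma,X_J)+1/N$. Also, $\epsilon_{N-N_0}\le1/N$. Applying (11) conditionally on the first $N_0$ observations and taking expectations, we obtain

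$$
\mathbb E\,L(\Sigma,\hat X)\le(1+1/N)\{L(\Sigma,X_J)+\rho|J|\}.
$$

Minimizing over $J$ completes the proof. ■

With additional structure, logarithmically many observations suffice even without eigenvalue bounds. The following corollary covers, in particular, every $\Sigma^{-1}$ whose graph has treewidth at most $d$.

**Corollary 5.1** *Let $d\ge1$, and let $\mathcal M$ consist of all $\Sigma\succ0$ such that $\mathcal N(0,\Sigma)$ is Markov with respect to some directed acyclic graph of in-degree at most $d$. If $N\ge C(d+\log n)$, then $R_N(\mathcal M)\le Cnd\log n/N$.*

**Proof.** There are at most $n^{nd}$ such graphs. For each one, regress every variable $v$ on its $d_v$ parents, using $h=\lfloor N/2\rfloor$ observations. Let $b_v^Tx$ be the fitted residual, and let $\hat\sigma_v^2$ be the residual sum of squares divided by $\nu_v=h-d_v$. Put $X=\sum_v\hat\sigma_v^{-2}b_vb_v^T$.

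For a correct graph with conditional variances $\sigma_v^2$, write $b_v^T\Sigma b_v=\sigma_v^2(1+\delta_v)$. By Gaussian regression theory, $\nu_v\hat\sigma_v^2/\sigma_v^2$ is $\chi^2_{\nu_v}$ and independent of $\delta_v$, and $\mathbb E\delta_v=d_v/(\nu_v-1)$. Since $\det(\Sigma X)=\prod_v\sigma_v^2/\hat\sigma_v^2$ and $\mathbb E\log(\hat\sigma_v^2/\sigma_v^2)\le0$,

$$
\mathbb E\,L(\Sigma,X)\le\sum_v\Big[\frac{\nu_v}{\nu_v-2}\Big(1+\frac{d_v}{\nu_v-1}\Big)-1\Big]\le\frac{Cnd}N .
$$

Aggregate these matrices with equal weights by Theorem 4.2, using the other observations. ■

## 6 Lower Bounds for Covariance Selection Problems

In this section, we show that the dependence on the condition number in Theorem 5.1 is necessary, and that it disappears near $N=\sqrt s$. Let

$$
\mathcal M(s,\kappa)=\{\Sigma\mid\mathbf{Card}(\Sigma^{-1})\le s,\ I\preceq\Sigma^{-1}\preceq\kappa I\},
$$

and let $\mathcal M(s,\infty)$ be the corresponding class with no eigenvalue bounds. We write $\asymp$ for equality up to absolute constant factors.

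**Theorem 6.1** *Let $s\ge2n$, $3\le\kappa\le\infty$, and $C(s/n)^2\log n\le N\le n$. Then the following results hold.*

*(a) If $N\le\sqrt s/5$, then $R_N(\mathcal M(s,\kappa))\asymp\dfrac sN\log(n\kappa)$. In particular, the risk is infinite for $\kappa=\infty$.*

*(b) If $N\ge C\sqrt s\log n$, then $R_N(\mathcal M(s,\kappa))\asymp\dfrac sN\log n$.*

**Proof.** The upper bounds follow from Theorems 5.1 and 5.2 with $X=\Sigma^{-1}$. For the lower bounds, we may take $\kappa<\infty$. The hypotheses force $n$ to be large.

We first prove $R_N\ge cs\log n/N$ by a standard Fano argument. Let $h=\lfloor n/2\rfloor$ and $d=\lfloor s/n\rfloor-1$, so that $s/(3n)\le d\le\sqrt n$. Let $A$ be the sum of $d$ independent uniform $h\times h$ permutation matrices, and put

$$
\Theta=2I+\eta\begin{pmatrix}0&A\\A^T&0\end{pmatrix},\qquad\eta^2=\frac{c_1\log n}N,
$$

with one more diagonal entry equal to 2 if $n$ is odd. For $c_1\le1$, we have $\eta d\le1$, so $\Theta^{-1}\in\mathcal M(s,3)$.

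Let $(x_i,u_i)$ and $(\theta_j,v_j)$ be the eigenpairs of $X$ and $\Theta$, and let $\psi(t)=t-1-\log t$. If $\bar X$ is obtained by clipping the eigenvalues of $X$ to $[1,3]$, then

$$
L(\Theta^{-1},X)=\sum_{i,j}(u_i^Tv_j)^2\psi(x_i/\theta_j)\ge c\|\bar X-\Theta\|^2\ge c\eta^2\|B-A\|^2,\tag{18}
$$

where $B$ is the block of $\bar X/\eta$ in the position of $A$.

Fix $B$, and consider the event $\|B-A\|^2\le hd/100$. Let $H=\{(i,j)\mid B_{ij}\ge1/2\}$, with rows $H_i$. On this event, $|H|\le2hd$ and $\sum_{(i,j)\notin H}A_{ij}\le hd/25$. Thus at least $hd/4$ of the unit entries in the first $\lceil h/2\rceil$ rows of the $d$ permutations lie in $H$. If these entries are exposed in order, an entry in row $i$ lies in $H$ with conditional probability at most $2|H_i|/h$. A union bound and the arithmetic–geometric mean inequality bound the probability of the event by

$$
2^{hd}(16d/h)^{hd/4}\le e^{-c\,hd\log n}.
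$$

Since $\mathbb E\|A\|^2\le2hd$, the mutual information between $A$ and the data is at most

$$
\tfrac N2\,\mathbb E\,L(\Theta^{-1},2I)\le CN\eta^2hd=Cc_1hd\log n .
$$

For small $c_1$, Fano's inequality shows that every data-dependent $B$ has $\|B-A\|^2>hd/100$ with probability at least $1/2$. By (18), $R_N\ge cs\log n/N$. This proves (b).

Now suppose $N\le\sqrt s/5$, and let $b=\lfloor s/(18N^2)\rfloor\ge s/(36N^2)$. Then $3Nb\le n$ and $n+9N^2b\le s$. Let $\Sigma$ have $b$ independent diagonal blocks of order $3N$, followed by an identity block. Each random block equals $I-(1-1/\kappa)P$, where $P$ projects onto a uniformly random subspace of dimension $N$. Thus $\Sigma\in\mathcal M(s,\kappa)$. The Bayes risk is

$$
\mathbb E\log\det\bar\Sigma-\mathbb E\log\det\Sigma,
$$

where $\bar\Sigma$ is the posterior mean. It is additive over the blocks, so consider one block, for which $\log\det\Sigma=-N\log\kappa$.

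Let the columns of $U$ be an orthonormal basis of the span of the observations. The posterior is invariant under orthogonal maps that fix the observations. Hence $\bar\Sigma$ is the direct sum of $U^T\bar\Sigma U$ and $\mu I_{2N}$, for some scalar $\mu$. Since $\mathrm{tr}\,\bar\Sigma\ge2N$ and $\bar\Sigma\preceq I$, we have $\mu\ge1/2$.

Write the observations as $\Sigma^{1/2}G$, with $G$ standard Gaussian. Then

$$
\det(U^T\Sigma U)=\frac{\det(G^T\Sigma^2G)}{\det(G^T\Sigma G)}\ge\frac{\det(G^T(I-P)G)}{\det(G^TG)}.
$$

The last numerator is distributed as a product of independent $\chi_k^2$ variables, $N<k\le2N$, and $\mathbb E\log\chi_k^2\ge\log k-C$. The denominator has expected logarithm at most $N\log(3N)$. By concavity,

$$
\mathbb E\log\det(U^T\bar\Sigma U)\ge\mathbb E\log\det(U^T\Sigma U)\ge-CN .
$$

Summing over the blocks gives $R_N\ge bN(\log\kappa-C)$. Together with the first lower bound, this proves (a). ■

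## 7 Conclusions

We have introduced a transport method that turns any density estimate for a centered Gaussian distribution into an inverse covariance estimate with nearly the same expected entropy loss, using logarithmically many extra observations. For covariance selection with an unknown pattern, it gives oracle inequalities with leading constant $1+O(1/N)$. In the range of Theorem 6.1, the minimax risk grows logarithmically with the condition number when $N\le\sqrt s/5$, and is independent of it when $N\ge C\sqrt s\log n$.

Several questions remain. Our bounds do not match for all $\kappa$ when $\sqrt s/5<N<C\sqrt s\log n$. Where in this interval does the transition occur? Can the factor $n^2$ in Theorem 3.1 be replaced by a constant? Can the estimate be made sparse, and does the solution of (1) itself obey a bound like Theorem 5.2? Finally, our estimators use exponentially long lists and an $n$-dimensional transport map. For a short list, such as the solutions computed by the method of [25] for several values of $\rho$, can the transport step be approximated in polynomial time?
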